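\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\def\rea{\mathbb{R}}
\def\col{\mathrm{col}}
\def\one{\mathbf{1}}
\def\calo{\mathcal{O}}
\def\calz{\mathcal{Z}}
\def\up{u_{\tt P}}
\def\ud{U_{\tt d}}
\def\te{\tau_{\tt ext}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Convergence and Stiffness of Layer Jamming-based Continuum Robots: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Layer jamming stiffens a continuum robot through friction. Fan, Yi, and Liu model this friction with the LuGre equations. Their main result states that, at constant vacuum pressure, an energy-shaping feedback makes the desired configuration globally asymptotically stable and assigns it an explicit stiffness. We show that this result cannot be proved at full strength, because its stability claim is false: every configuration is a rest position of the closed loop. We then give a short, self-contained proof of a corrected statement for the same model, controller, and hypotheses. The desired equilibrium is Lyapunov stable, and the stiffness formula holds unchanged. Under the passivity inequality on the friction coefficients that the original result assumes, every solution converges to a single equilibrium, in general not the desired one. For zero load and initial bristle deflections within the stiction bound, we determine the set of limit configurations exactly.
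\end{abstract}

\section{Introduction}\label{sec:1}
\subsection{Background and Related Work}
In a continuum robot with layer jamming (LJ), a vacuum presses thin sheets together, and the friction between them resists bending. Fan, Yi, and Liu \cite{FYL} describe such a robot by a rigid-link model with LuGre friction \cite{DEWetal} at each joint. They control it with a feedback derived from the jamming-free design in \cite{YIetal}. Their main result \cite[Proposition 3]{FYL} makes two claims.\footnote{Statements and numbering refer to the arXiv text of \cite{FYL}. We have not compared it with the journal version.}
\begin{itemize}
\item[C1] \emph{Configuration}: the desired equilibrium is globally asymptotically stable, so that $q(t)\to q_\star$ along every solution.
\item[C2] \emph{Stiffness}: in the notation of Section~\ref{sec:2}, the closed-loop stiffness at $q_\star$ is
\begin{equation}\label{eq:K}
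K=\gamma\one_{n\times n}+[\alpha_2+\sigma_0\phi(\up^\star)]I_n .
\end{equation}
\end{itemize}
The argument in \cite{FYL} applies LaSalle's principle to a port-Hamiltonian form for C1, and linearizes the dynamics for C2. This paper looks for a simpler argument. Since C1 turns out to be false, we prove C2 together with a replacement for C1.

Dry friction is well known to create continua of equilibria. Their stability is studied in \cite{LEIWOU,BISetal} for set-valued friction laws. Closer to our setting, Ouyang, Andrieu, and Jayawardhana \cite{OUYetal} show that a mass--spring--damper with Dahl friction approaches a line of equilibria. Milehins and Marghitu \cite{MILMAR} prove convergence to a single equilibrium for a Duhem-type oscillator. Both systems have one degree of freedom. For the LJ model, the open-loop continuum appears in \cite[Proposition 1]{FYL} as \emph{shape locking}. Our counterexample is the observation that it survives the feedback.

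Several ingredients of our proof are also known. The bound on the LuGre state and its spring-like response to small motions are described in \cite{DEWetal,ASTDEW}, and the passivity estimate within that bound is standard \cite{BARORT}. Differentiating a cube to prove convergence follows Tao \cite{TAO}. Bounding the length of a trajectory by the decrease of a Lyapunov function is the arc-length method of Bhat and Bernstein \cite{BHABER}. We prove what we need of each.

\subsection{Contributions}
For the model and controller of \cite{FYL}, at a constant pressure with $\phi(\up^\star)>0$, we obtain the following.
\begin{itemize}
\item[1.] Claim C1 fails for all admissible parameters and gains, even locally.
\item[2.] Under the passivity inequality \eqref{eq:delta}, also assumed in \cite{FYL}, every solution converges to one equilibrium. For zero load and initial bristle deflections within the stiction bound, we identify all possible limit configurations.
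\item[3.] The desired equilibrium is Lyapunov stable and C2 holds. One local formula gives both the stiffness and the part of a small initial error that remains.
\end{itemize}
The global proof rests on one scalar energy inequality, and the local proof on using the unbalanced torque as a variable. We need no block damping matrix, invariance principle, or result of \cite{FYL}. Beyond basic facts on differential equations, we use only Gr\"onwall's inequality and the matrix Lyapunov equation.

\subsection{Paper Organization and Notation}
\textit{Organization.} Section~\ref{sec:2} recalls the model and the feedback. Section~\ref{sec:3} disproves C1. Section~\ref{sec:4} proves and discusses the corrected result, and Section~\ref{sec:5} concludes.

\textit{Notation.} We write $\one_n$ and $\one_{n\times n}$ for the all-ones vector and matrix. For a vector $x$, the Euclidean and maximum norms are $|x|$ and $|x|_\infty$, and $x_\Sigma:=\sum_i x_i$. Constants in $\calo(\cdot)$ depend on the plant and the controller, but not on time, the initial state, or the load.

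\section{Dynamic Modeling}\label{sec:2}
\subsection{Model and Assumptions}
The state $\chi=\col(q,p,z)\in\rea^{3n}$ consists of the joint angles, momenta, and bristle deflections. The kinetic and potential energies are
\[
T=\tfrac12p^\top M^{-1}(q)p,\quad
U=\alpha_1(1-\cos q_\Sigma)+\tfrac12\alpha_2|q|^2 .
\]
With a constant load $\te\in\rea^n$, the model of \cite{FYL} is
\begin{align}
\dot q&=v:=M^{-1}(q)p,\label{eq:q}\\
\dot p&=-\nabla_qT-\nabla U-\tau_f+g(q)\one_n\tau_1+\te,\label{eq:p0}\\
\dot z_i&=v_i-\sigma_0\frac{|v_i|}{\rho(v_i)}z_i,\quad i=1,\dots,n,\label{eq:z}
\end{align}
where
\begin{align*}
\tau_f&=\phi(\up)(\sigma_0z+\sigma_1\dot z+\sigma_2v),\\
\rho(s)&=\mu_C+(\mu_S-\mu_C)\exp(-|s/v_s|^{\sigma_3}).
\end{align*}
Here $\up$ is the vacuum pressure and $\tau_1\in\rea$ is the difference of the tendon tensions. The controller of \cite{FYL} sets the second tendon input to zero, so we omit it.

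\begin{assumption}\label{assm:1}
The inertia $M$ is symmetric and $C^2$, with $m_1I_n\preceq M(q)\preceq m_2I_n$ and $m_1>0$. The function $g$ is $C^1$ and nowhere zero. The pressure is a constant $\up^\star$. The constants $\phi:=\phi(\up^\star)$, $\alpha_1$, $\alpha_2:=\alpha_2(\up^\star)$, $\sigma_0,\dots,\sigma_3$, and $v_s$ are positive, and $\mu_S\ge\mu_C>0$.
\end{assumption}

Thus $\mu_C\le\rho\le\mu_S$. Since $s\rho'(s)$ is bounded on $s\neq0$, the function $|s|/\rho(s)$ is Lipschitz. For the global results we also use the passivity inequality \cite[Eq. (12)]{FYL}, namely
\begin{equation}\label{eq:delta}
\delta:=\sigma_2-\sigma_1\frac{\mu_S-\mu_C}{\mu_C}>0 .
\end{equation}

\begin{remark}\rm
Equation \eqref{eq:z} is the standard LuGre law, as written in the proofs of \cite[Propositions 2 and 3]{FYL}. In \cite[Eq. (9)]{FYL}, $\rho$ is printed as a factor instead of a divisor. Our disproof of C1 and our proof of C2 apply to either form. Also, \cite[Proposition 3]{FYL} cites the jamming-free model by equation number, but its hypotheses, stiffness formula, and proof all concern the model with friction.
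\end{remark}

\subsection{Closed-loop Dynamics}
Let $q_\star=\theta_\star\one_n$, $\chi_\star=\col(q_\star,0,0)$, and $e=q-q_\star$. The feedback of \cite{FYL} is
\begin{equation}\label{eq:ctrl}
\tau_1=\frac{\alpha_1\sin q_\Sigma-\gamma\sin e_\Sigma+\alpha_2\theta_\star}{g(q)}-K_{\tt D}\,g(q)v_\Sigma ,
\end{equation}
with $\gamma>0$. We allow any $K_{\tt D}\ge0$. Define $k:=\sigma_0\phi$ and
\begin{align*}
\ud(q)&:=\gamma(1-\cos e_\Sigma)+\tfrac12\alpha_2|e|^2,\\
R(q)&:=K_{\tt D}\,g(q)^2\one_{n\times n}\succeq0 ,
\end{align*}
so that \eqref{eq:K} reads $K=\nabla^2\ud(q_\star)+kI_n\succ0$. In terms of the \emph{unbalanced torque}
\begin{equation}\label{eq:F}
F:=\nabla\ud(q)+kz-\te ,
\end{equation}
the closed loop satisfies
\begin{align}
\dot p&=-F-\nabla_qT-R(q)v-\phi(\sigma_1\dot z+\sigma_2v),\label{eq:p}\\
\dot F&=\nabla^2\ud(q)v+k\dot z.\label{eq:dF}
\end{align}
Its vector field is locally Lipschitz, so solutions are unique.

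\section{Shape Locking in Closed Loop}\label{sec:3}
This section shows that C1 is false.

\begin{proposition}\label{prop:lock}
Consider \eqref{eq:q}--\eqref{eq:z} with the feedback \eqref{eq:ctrl}, under Assumption~\ref{assm:1}. The equilibria are exactly the states with $p=0$ and $F=0$. In particular, for $\te=0$ and every $q_a\in\rea^n$, the state
\begin{equation}\label{eq:chia}
\chi_a=\col\big(q_a,\,0,\,-\nabla\ud(q_a)/k\big)
\end{equation}
is an equilibrium. Every neighborhood of $\chi_\star$ therefore contains initial states for which $q(t)\not\to q_\star$.
\end{proposition}

\begin{proof}
We have $\dot q=0$ if and only if $p=0$. In that case $\dot z=0$ and $\nabla_qT=0$, so \eqref{eq:p} gives $\dot p=-F$. Finally, $\chi_a\to\chi_\star$ as $q_a\to q_\star$.
\end{proof}

\begin{remark}\rm
The proof in \cite{FYL} treats its damping matrix $\mathcal R_{\tt pz}$ as positive definite, and deduces that $p=z=0$ on the invariant set. However, the diagonal block $R_z(v)$ of that matrix vanishes at $v=0$. Bristles at rest dissipate no energy however far they are deflected, so $z=0$ does not follow.
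\end{remark}

\begin{remark}\label{rem:any}\rm
The two claims conflict for other controllers as well. Take any time-invariant controller, static or dynamic, that measures only $(q,p)$ and keeps $\phi>0$. Finite stiffness requires that some load $\te$ produce an equilibrium $(\bar q,0,\bar z)$ with $\bar q\ne q_\star$. Remove the load, replace $\bar z$ by $\bar z-\te/k$, and keep the controller state. All derivatives are still zero, so the unloaded loop can rest at $\bar q$.
\end{remark}

\section{Feedback Control}\label{sec:4}
\subsection{Convergence and Stiffness}
By Proposition~\ref{prop:lock}, a load does not determine a unique equilibrium. The notion of stiffness in \cite[Definition 2]{FYL} therefore needs an initial state. We take $\chi_\star$, as the proofs in \cite{FYL} do.

\begin{definition}\label{def:stiff}
(\textit{Stiffness}) The closed loop has stiffness $K$ at $q_\star$ if, for every small constant load $\te$, the solution from $\chi_\star$ converges to an equilibrium $(\bar q,0,\bar z)$ with $\te=K_\tau(\bar q-q_\star)$ for some $K_\tau\succeq0$, and $(\bar q,\bar z,K_\tau)\to(q_\star,0,K)$ as $\te\to0$.
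\end{definition}

Let $\calz:=\{z:|z|_\infty\le\mu_S/\sigma_0\}$ be the set of deflections within the stiction bound. The corrected form of \cite[Proposition 3]{FYL} is as follows.

\begin{proposition}\label{prop:main}
Consider \eqref{eq:q}--\eqref{eq:z} with the feedback \eqref{eq:ctrl}, under Assumption~\ref{assm:1}. In (a) and (b), assume also \eqref{eq:delta}.
\begin{itemize}
\item[\bf(a)] (Convergence) For every constant load and every $\chi(0)\in\rea^{3n}$, the solution exists for all $t\ge0$ and converges to an equilibrium $(\bar q,0,\bar z)$.

\item[\bf(b)] (Accuracy) For $\te=0$, the limits $\bar q$ of the solutions with $z(0)\in\calz$ are exactly the configurations satisfying
\begin{equation}\label{eq:stick}
|\nabla\ud(\bar q)|_\infty\le\phi\mu_S .
\end{equation}
If $n\gamma<\pi\alpha_2$, these configurations obey
\begin{equation}\label{eq:err}
|\bar q-q_\star|\le\frac{\sqrt n\,\phi\mu_S}{\alpha_2-n\gamma/\pi}.
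\end{equation}

\item[\bf(c)] (Stability and stiffness) If $\varepsilon:=|\chi(0)-\chi_\star|+|\te|$ is small enough, the solution stays within $\calo(\varepsilon)$ of $\chi_\star$ and converges to an equilibrium $(\bar q,0,\bar z)$ with
\begin{equation}\label{eq:main}
K(\bar q-q_\star)=\te+k[e(0)-z(0)]+\calo(\varepsilon^2).
\end{equation}
In particular, $\chi_\star$ is Lyapunov stable for $\te=0$, and the stiffness at $q_\star$ is \eqref{eq:K}.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{(a)} We first estimate the friction terms. Whenever $|z_i|>\mu_S/\sigma_0$, equation \eqref{eq:z} gives
\[
\tfrac{d}{dt}|z_i|\le|v_i|\,(1-\sigma_0|z_i|/\mu_S)\le0 .
\]
Such times therefore form an initial interval, possibly empty, on which $|z_i|$ is nonincreasing. In particular, $\calz$ is forward invariant. Set $d_i:=|\dot z_i|$ on this interval and $d_i:=0$ afterwards, so that $\int d_i\,dt\le|z_i(0)|$. After the interval, \eqref{eq:z} gives $v_i\dot z_i\ge(1-\mu_S/\mu_C)v_i^2$. Since $\delta\le\sigma_2$, at all times
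\begin{equation}\label{eq:fric}
\sigma_1v_i\dot z_i+\sigma_2v_i^2\ge\delta v_i^2-\sigma_1|v_i|d_i .
\end{equation}

Next, consider the radially unbounded energy
\[
W:=T+\tfrac12k|z|^2+\ud-\te^\top e+\frac{|\te|^2}{2\alpha_2}+1 .
\]
It satisfies $W\ge1+T\ge\sqrt{2m_1}\,|v|$. By \eqref{eq:F} and \eqref{eq:p},
\[
\dot W=-v^\top Rv-\phi\,v^\top(\sigma_1\dot z+\sigma_2v)-kz^\top(v-\dot z).
\]
Inserting \eqref{eq:z} and \eqref{eq:fric} yields
\begin{equation}\label{eq:dW}
\dot W+\phi\delta|v|^2+\frac{k\sigma_0}{\mu_S}\sum_i|v_i|z_i^2
\le\frac{\phi\sigma_1}{\sqrt{2m_1}}\,W\sum_id_i .
\end{equation}
The $d_i$ are integrable, so Gr\"onwall's inequality bounds $W$. Hence the solution is bounded and exists for all $t\ge0$. Integrating \eqref{eq:dW} now shows that $|v|^2$ and each $|v_i|z_i^2$ are integrable on $[0,\infty)$.

Along this bounded solution $\dot p$ is bounded, $|p|\le m_2|v|$, and $|\dot z_i|\le c|v_i|$ for some constant $c$. Therefore
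\[
\tfrac{d}{dt}p_i^3=3p_i^2\dot p_i
\quad\text{and}\quad
\tfrac{d}{dt}z_i^3=3z_i^2\dot z_i
\]
are absolutely integrable, so $p$ and $z$ converge. The limit of $p$ is zero because $|v|^2$ is integrable. Then \eqref{eq:p} and \eqref{eq:dF} give $\dot p+F\to0$ and $\dot F\to0$. Integrating over $[t,t+1]$, we get
\[
F(t)=p(t)-p(t+1)+o(1)\to0 .
\]

It remains to show that $q$ converges. By \eqref{eq:F}, the vector
\begin{equation}\label{eq:grad}
\nabla\ud=\alpha_2e+\gamma\sin(e_\Sigma)\one_n
\end{equation}
converges. So does the sum of its entries, which is $\psi(e_\Sigma)$ with $\psi(s):=\alpha_2s+n\gamma\sin s$. The bounded function $e_\Sigma(t)$ takes every value strictly between its lower and upper limits at arbitrarily late times, so $\psi$ is constant between these limits. As $\psi$ is analytic and nonconstant, the two limits coincide. By \eqref{eq:grad}, $e$ converges. The limit state has $p=F=0$ and is an equilibrium.

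\textbf{(b)} We have $\nabla\ud(\bar q)=-k\bar z$ with $\bar z\in\calz$, which gives \eqref{eq:stick}. Conversely, if $q_a$ satisfies \eqref{eq:stick}, then \eqref{eq:chia} is a constant solution with $z\in\calz$. For \eqref{eq:err}, note that $s\sin s\ge-s^2/\pi$, as one sees separately for $|s|\le\pi$ and $|s|>\pi$. Since $e_\Sigma^2\le n|e|^2$, at $q=\bar q$ we obtain
\[
(\alpha_2-n\gamma/\pi)|e|^2\le e^\top\nabla\ud\le\sqrt n\,\phi\mu_S|e| .
\]

\textbf{(c)} Put $x:=\chi-\chi_\star$. For $|x|\le1$ we have $\dot z=v+\calo(|x||v|)$ and $\nabla_qT=\calo(|x||v|)$. Hence \eqref{eq:dF} and \eqref{eq:p} become
\begin{align}
\dot F&=Kv+\calo(|x||v|),\label{eq:linF}\\
\dot p&=-F-Bv+\calo(|x||v|),\nonumber
\end{align}
with $B:=R(q_\star)+\phi(\sigma_1+\sigma_2)I_n\succ0$. The load enters only through $F$. With $\xi:=\col(F,p)$ and $M_\star:=M(q_\star)$, it follows that $|\dot\chi|=\calo(|\xi|)$ and
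\[
\dot\xi=A\xi+\calo(|x||\xi|),\quad
A:=\begin{bmatrix}0&KM_\star^{-1}\\-I_n&-BM_\star^{-1}\end{bmatrix}.
\]
Each eigenvalue $\lambda$ of $A$ satisfies $(\lambda^2M_\star+\lambda B+K)y=0$ for some nonzero $y\in\mathbb C^n$. Multiplying by $y^*$ gives a quadratic equation with positive coefficients, so $\mathrm{Re}\,\lambda<0$. Thus there is $P\succ0$ with $A^\top P+PA=-I_{2n}$.

Let $N:=(\xi^\top P\xi)^{1/2}$. For a small enough $r\in(0,1]$, we have $\frac{d}{dt}N^2\le-\frac12|\xi|^2$ while $|x|\le r$. By uniqueness, $N$ is either identically zero or never zero along a solution. Since $N$ and $|\dot\chi|$ are both $\calo(|\xi|)$, in either case
\begin{equation}\label{eq:arc}
|\dot\chi|\le-L\dot N\quad\text{while }|x|\le r ,
\end{equation}
where $r$ and $L>0$ do not depend on the initial state or the load.

Now $N(0)=\calo(\varepsilon)$, so $|x(0)|+LN(0)<r$ for small $\varepsilon$. Integrating \eqref{eq:arc} shows that $|x|$ never reaches $r$, and that
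\begin{equation}\label{eq:len}
\int_0^\infty|\dot\chi|\,dt\le LN(0)=\calo(\varepsilon),\quad
\sup_{t\ge0}|x|=\calo(\varepsilon).
\end{equation}
This proves stability. Having finite length, the solution converges. Its limit is an equilibrium because the system is autonomous, and so $F\to0$. Integrating \eqref{eq:linF} and using \eqref{eq:len},
\[
-F(0)=K[\bar q-q(0)]+\calo(\varepsilon^2).
\]
On the other hand, \eqref{eq:F} gives
\[
F(0)=(K-kI_n)e(0)+kz(0)-\te+\calo(\varepsilon^2).
\]
Adding these two equations yields \eqref{eq:main}.

Finally, take $\chi(0)=\chi_\star$ and a small $\te\ne0$. By \eqref{eq:main}, $\bar e:=\bar q-q_\star$ is nonzero and $h:=\te-K\bar e=\calo(|\bar e|^2)$. Write $h=E\bar e$, where $E$ is $|h|/|\bar e|$ times a reflection or the identity. Then $K_\tau:=K+E$ is symmetric, satisfies $\te=K_\tau\bar e$, and tends to $K\succ0$, as Definition~\ref{def:stiff} requires.
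\end{proof}

\subsection{Discussions}
1) \emph{Stiffness and residual error.} The failure of C1 does not require preloaded bristles. Release the unloaded robot with $p(0)=z(0)=0$ and $e(0)=\eta\one_n$. For small $\eta$, \eqref{eq:main} gives
\[
\bar q-q_\star=\frac{\sigma_0\phi}{n\gamma+\alpha_2+\sigma_0\phi}\,\eta\one_n+\calo(\eta^2).
\]
To first order, the fraction of this error that remains equals the fraction of the stiffness along $\one_n$ that friction supplies.

2) \emph{Open-loop results.} For $\gamma=\alpha_1$, $\theta_\star=0$, and $K_{\tt D}=0$, the feedback \eqref{eq:ctrl} vanishes. Proposition~\ref{prop:main}(c) then gives the open-loop stiffness formula \cite[Proposition 2]{FYL}. Proposition~\ref{prop:lock} gives the locked equilibria of \cite[Proposition 1(a)]{FYL}. They form the manifold
\[
\mathcal M=\{\chi:\ p=0,\ \nabla U(q)=-kz\},
\]
which is printed in \cite{FYL} with the opposite sign of $z$. Under \eqref{eq:delta}, Proposition~\ref{prop:main}(a) strengthens the attractivity part of \cite[Proposition 1(b)]{FYL} to global convergence to a point of $\mathcal M$.

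\begin{remark}\rm
The other part of \cite[Proposition 1(b)]{FYL}, Lyapunov stability of the whole of $\mathcal M$, can fail at deflections outside $\calz$. Take $M=I_n$ and an unloaded open-loop solution with $(q,p,z,F)=(\theta\one_n,\nu\one_n,\zeta\one_n,f\one_n)$. Choose $\zeta_0$ so that
\[
a:=\frac{\sigma_0\zeta_0}{\mu_S}-1\ge\max\Big\{\frac{\sigma_2}{\sigma_1},\frac{2(n\alpha_1+\alpha_2)}{k}\Big\}.
\]
While $\nu>0$ and $\zeta\ge\zeta_0$, equations \eqref{eq:z}, \eqref{eq:p}, and \eqref{eq:dF} give
\[
\dot\zeta\le-a\nu,\qquad \dot\nu\ge-f,\qquad \dot f\le\tfrac12k\dot\zeta .
\]
Start at $\zeta=\zeta_0+1$ and $\nu=\eta>0$, with $\theta$ chosen so that $f=0$. This state is within $\sqrt n\,\eta$ of $\mathcal M$. The inequalities keep $f\le0$ and $\nu\ge\eta$ until $\zeta$ reaches $\zeta_0$, which happens in finite time with $f\le-k/2$. Since $F$ is globally Lipschitz in $\chi$ and vanishes on $\mathcal M$, the distance to $\mathcal M$ then exceeds a positive constant independent of $\eta$.
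\end{remark}

\section{Concluding Remarks}\label{sec:5}
The main result of \cite{FYL} is correct about stiffness and incorrect about asymptotic regulation. Under its hypotheses, the desired equilibrium is Lyapunov stable with stiffness \eqref{eq:K}, and every solution converges to a rest state that depends on the initial condition. The stiffness term $\sigma_0\phi I_n$ and the residual error have the same cause, which is that the bristles carry torque at rest. By Remark~\ref{rem:any}, exact global regulation together with finite stiffness would require leaving the class of time-invariant controllers that measure only $(q,p)$ and keep $\phi>0$.

\end{document}
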